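\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\coco}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Single Energy Function Explains H-Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The H-duality theorem of Kim, Ozdaglar, Park, and Ryu converts an energy-function proof that a first-order method reduces function values into a proof that the time-reversed method reduces gradient magnitudes, and conversely. In this paper, we give a short proof of the full theorem that uses no matrix algebra. The primal and dual energy functions look different, but up to boundary terms they are the same sum once a fictitious minimizer is placed at the starting point of the dual method. The three-point identity evaluates this sum in two lines. The outcome is that the slack of the primal proof equals the slack of the dual proof plus one square, and both directions of the theorem can be read off.
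\end{abstract}

\section{Introduction}

A first-order method for smooth convex minimization can be judged by its final \emph{function value} \cite{Nes83} or by its final \emph{gradient magnitude} \cite{Nes12}. The methods OGM \cite{DT14,KF16} and OGM-G \cite{KF21} were designed separately for these two goals, yet their guarantees carry the same constant. Kim, Ozdaglar, Park, and Ryu \cite{KOPR23} accounted for this with their H-duality theorem. It says that reflecting the stepsize matrix across its anti-diagonal, while reversing and inverting the weights of the energy function, turns a proof of one kind of guarantee into a proof of the other.

Their argument expands each of the two energy functions, encodes each as a symmetric matrix, and verifies an explicit congruence by matching four pairs of blocks. Later work has extended the theorem considerably. Our question is how little computation the theorem itself needs.

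\paragraph{Contribution.}
We prove \cite[Theorem~1]{KOPR23} in both directions, for all stepsize matrices and all positive weights. We observe that the two energy functions are instances of one sum, evaluate that sum once (Lemma~\ref{lem:energy}), and apply the formula to each method. The entire argument is in Sections~\ref{sec:symmetry} and~\ref{sec:proof}, and it relies on no outside result.

\subsection{Preliminaries and Notation}

Fix $L>0$ and integers $d,N\ge1$. H-duality concerns inequalities in which the gradients are free vectors, not required to come from an actual function \cite[Appendix~A, Remark~2]{KOPR23}. Accordingly, a \emph{sample} is an arbitrary triple
\[
(x,\nabla f(x),f(x))\in\RR^d\times\RR^d\times\RR,
\]
which we abbreviate by $x$. Different samples may be located at the same point. For samples $x,y$ and a number $f_\star$, let
\begin{align*}
\coco{x}{y}&:=f(y)-f(x)+\inner{\nabla f(y)}{x-y}+\tfrac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2,\\
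\coco{x}{\star}&:=f_\star-f(x)+\tfrac1{2L}\norm{\nabla f(x)}^2,\\
x^+&:=x-\tfrac1L\nabla f(x).
\end{align*}
Note that $\coco{x}{\star}=\coco{x}{y}$ whenever $y$ has gradient $0$ and value $f_\star$, wherever $y$ is located. If the samples come from an $L$-smooth convex function with infimum $f_\star$, both brackets are nonpositive \cite{Nes18}. We use this last fact only to interpret the theorem.

\subsection{Prior works}

H-duality grew out of the performance estimation framework \cite{DT14,THG17}, in which a convergence proof is a weighted sum of the inequalities $\coco{\cdot}{\cdot}\le0$. The original proof is in \cite[Appendix~A]{KOPR23}. Mirror duality \cite{KPODR23} is an analog for mirror-descent-type methods. Its proof derives a primal and a dual residual and matches them block by block under a bijection of gradient sequences; see also \cite[Section~6.3]{YY26}. Versions for fixed-point problems appear in \cite{YKSR24,YG26}.

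Kim \cite{Kim24} extended the congruence argument to strongly convex functions and to more general weights. Shu and Wang \cite{SW26} give a transformation of general invertible multiplier matrices under which the associated quadratic forms are congruent, and they treat the present pair of performance measures in their Appendix~C. Compact matrix descriptions of the two kinds of certificates are also given in \cite[Propositions~2.1 and~4.1]{GJP26}. These works cover settings that we do not. To reach Theorem~\ref{thm:main} by this route, one encodes both energy functions as multiplier matrices, proves the congruence, and checks that the transformation takes the first matrix, which is bidiagonal, to the second, which has an additional full row.

We borrow several ingredients. The substitution \eqref{eq:coupling} is the matrix $\mathcal M(u)$ of \cite{KOPR23} written as a recursion, and it also underlies mirror duality. The primal energy is written in terms of gradient increments in \cite[Section~2.2]{KPODR23}. Working with the points $x^+$ is standard, and the fact that doing so is compatible with anti-transposition is contained in \cite[Lemma~2]{SW26}. Identity \eqref{eq:three} is the three-point identity of Chen and Teboulle \cite{CT93} with the squared-gradient terms included. What we believe to be new is the observation that the two patterns of weights are a single pattern, and the proof that results from it.

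\section{H-duality}

Let $H\in\RR^{N\times N}$ be lower triangular, and write $h_{i,j}=H_{i,j+1}$ for $0\le j<i\le N$. A \emph{run} of the fixed-step first-order method with $H$ is a list of samples $x_0,\dots,x_N$ such that
\begin{equation}\label{eq:method}
x_i=x_{i-1}-\frac1L\sum_{j=0}^{i-1}h_{i,j}\nabla f(x_j),\qquad i=1,\dots,N.
\end{equation}
The starting point, the gradients, and the function values of a run can be chosen freely. The \emph{H-dual} method uses the anti-transpose $H^A_{i,j}=H_{N-j+1,N-i+1}$, so its stepsizes are
\begin{equation}\label{eq:anti}
h^A_{N-j,\,i}=h_{N-i,\,j},\qquad i,j\ge0,\quad i+j<N.
\end{equation}
Throughout, $x_0,\dots,x_N$ is a run with $H$, $y_0,\dots,y_N$ is a run with $H^A$, and $x_\star$ is a sample of the form $(x_\star,0,f_\star)$.

\subsection{Symmetry between the two energy functions}\label{sec:symmetry}

For weights $\{u_i\}_{i=0}^N$ and $\{v_i\}_{i=0}^N$, with $u_{-1}=0$, the terminal energies of \cite{KOPR23} are
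\begin{align*}
\cU_N&=\frac L2\norm{x_0-x_\star}^2+\sum_{i=0}^{N-1}u_i\coco{x_i}{x_{i+1}}+\sum_{i=0}^{N}(u_i-u_{i-1})\coco{x_\star}{x_i},\\
\cV_N&=v_0\big(f(y_0)-f_\star+\coco{y_N}{\star}\big)+\sum_{i=0}^{N-1}v_{i+1}\coco{y_i}{y_{i+1}}+\sum_{i=0}^{N-1}(v_{i+1}-v_i)\coco{y_N}{y_i}.
\end{align*}
Each compares every iterate with its successor and with one distinguished sample, which is $x_\star$ in $\cU_N$ and $y_N$ in $\cV_N$. So for any samples $z_0,\dots,z_{N+1}$ and real weights $w_0,\dots,w_N$, with $w_{-1}=0$, define
\begin{equation}\label{eq:E}
\cE(w;z_0,\dots,z_{N+1}):=\sum_{i=0}^N\Big(w_i\coco{z_i}{z_{i+1}}+(w_i-w_{i-1})\coco{z_{N+1}}{z_i}\Big).
\end{equation}
We put $x_\star$ at the end of the first run, and the fictitious minimizer $y_\star:=(y_0,0,f_\star)$ at the beginning of the second. This gives
\begin{align}
\cE_x&:=\cE(u;x_0,\dots,x_N,x_\star)=\cU_N-u_N\big(f(x_N)-f_\star\big)-\tfrac L2\norm{x_0-x_\star}^2+\tfrac{u_N}{2L}\norm{\nabla f(x_N)}^2,\label{eq:Ex}\\
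\cE_y&:=\cE(v;y_\star,y_0,\dots,y_N)=\cV_N+\tfrac{v_0}{2L}\norm{\nabla f(y_0)}^2.\label{eq:Ey}
\end{align}
Indeed, $\cE_x$ consists of the two sums in $\cU_N$ and the term $u_N\coco{x_N}{\star}$. Likewise, $\cE_y$ consists of the two sums in $\cV_N$ and the term $v_0(\coco{y_\star}{y_0}+\coco{y_N}{\star})$, where $\coco{y_\star}{y_0}=f(y_0)-f_\star+\frac1{2L}\norm{\nabla f(y_0)}^2$.

\subsection{H-duality theorem}

Consider the conditions
\begin{alignat}{2}
u_N\big(f(x_N)-f_\star\big)&\le\cU_N&\qquad&\text{for all runs with $H$ and all $x_\star$, $f_\star$},\tag{C1}\label{C1}\\
\tfrac1{2L}\norm{\nabla f(y_N)}^2&\le\cV_N&&\text{for all runs with $H^A$ and all $f_\star$}.\tag{C2}\label{C2}
\end{alignat}
The function values cancel from both inequalities, as Lemma~\ref{lem:energy} will show, so it is immaterial whether one quantifies over them.

\begin{theorem}[{\cite[Theorem~1]{KOPR23}}]\label{thm:main}
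Let $H\in\RR^{N\times N}$ be lower triangular, let $u_0,\dots,u_N>0$, and set $v_i=1/u_{N-i}$ for $i=0,\dots,N$. Then \eqref{C1} holds if and only if \eqref{C2} holds.
\end{theorem}

To see what this provides, suppose that the weights are nondecreasing and that $f$ is $L$-smooth and convex. Every bracket in $\cU_N$ and $\cV_N$ is then nonpositive and has a nonnegative coefficient. Hence \eqref{C1}, with $x_\star$ a minimizer, and \eqref{C2} respectively yield
\begin{equation}\label{eq:rates}
f(x_N)-f_\star\le\frac1{u_N}\cdot\frac L2\norm{x_0-x_\star}^2,
\qquad
\frac1{2L}\norm{\nabla f(y_N)}^2\le\frac1{u_N}\big(f(y_0)-f_\star\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Any three samples satisfy
\begin{equation}\label{eq:three}
\coco{x}{y}+\coco{z}{x}-\coco{z}{y}=\inner{\nabla f(y)-\nabla f(x)}{x^+-z^+}.
\end{equation}
Indeed, on the left the function values cancel, the inner products add up to $\inner{\nabla f(y)-\nabla f(x)}{x-z}$, and the squares add up to $\frac1L\inner{\nabla f(y)-\nabla f(x)}{\nabla f(z)-\nabla f(x)}$.

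\begin{lemma}\label{lem:energy}
Suppose $c_0,\dots,c_{N+1}\in\RR^d$ satisfy $c_{i+1}-c_i=w_i\big(\nabla f(z_{i+1})-\nabla f(z_i)\big)$ for $i=0,\dots,N$. Then, with $z_{-1}:=z_{N+1}$,
\[
\cE(w;z_0,\dots,z_{N+1})=\sum_{i=0}^N\inner{c_{i+1}-c_i}{z_i^+-z_{N+1}^+}=\sum_{i=0}^{N+1}\inner{c_i}{z_{i-1}^+-z_i^+}.
\]
\end{lemma}

\begin{proof}
The coefficient of $w_i$ in \eqref{eq:E} is $\coco{z_i}{z_{i+1}}+\coco{z_{N+1}}{z_i}-\coco{z_{N+1}}{z_{i+1}}$, the last bracket being $0$ when $i=N$. So \eqref{eq:three} gives the first equality. Collecting the terms with $c_i$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p_i=\nabla f(x_i)$ and $q_i=\nabla f(y_i)$, with $p_{N+1}=q_{-1}=0$. Call the two runs \emph{coupled} if
\begin{equation}\label{eq:coupling}
q_{N-i-1}-q_{N-i}=u_i(p_{i+1}-p_i),\qquad
p_{N-i}-p_{N-i+1}=v_i(q_i-q_{i-1}),\qquad i=0,\dots,N.
\end{equation}
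These two systems are equivalent: replace $i$ by $N-i$ and use $v_i=1/u_{N-i}$. The first determines $q$ from $p$, and the second determines $p$ from $q$. Thus every run of either method is coupled to a run of the other.

Take coupled runs. The two systems in \eqref{eq:coupling} are exactly the hypothesis of Lemma~\ref{lem:energy}, for $\cE_x$ with $c=(q_N,\dots,q_0,0)$ and for $\cE_y$ with $c=(0,p_N,\dots,p_0)$. Therefore
\begin{align*}
\cE_x+\inner{q_N}{x_0-x_\star}&=\inner{q_N}{x_0-x_0^+}+\sum_{i=1}^N\inner{q_{N-i}}{x_{i-1}^+-x_i^+},\\
\cE_y&=\inner{p_N}{y_0-y_0^+}+\sum_{i=1}^N\inner{p_{N-i}}{y_{i-1}^+-y_i^+}.
\end{align*}
We have $L(x_0-x_0^+)=p_0$ and, by \eqref{eq:method}, $L(x_{i-1}^+-x_i^+)=p_i-p_{i-1}+\sum_{j<i}h_{i,j}p_j$. So $L$ times the first right-hand side is
\[
\sum_{i+j=N}\inner{q_i}{p_j}-\sum_{i+j=N-1}\inner{q_i}{p_j}+\sum_{i+j<N}h_{N-i,\,j}\inner{q_i}{p_j}\qquad(i,j\ge0).
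\]
The second right-hand side arises from the first by exchanging $p$ with $q$ and $H$ with $H^A$. By \eqref{eq:anti}, this leaves the expression unchanged. Hence $\cE_x+\inner{q_N}{x_0-x_\star}=\cE_y$.

Now insert \eqref{eq:Ex} and \eqref{eq:Ey}. Their last terms are equal, because $q_0=u_Np_N$ and $v_0=1/u_N$. Completing the square, we obtain
\begin{equation}\label{eq:main}
\boxed{\;\cU_N-u_N\big(f(x_N)-f_\star\big)=\Big(\cV_N-\frac1{2L}\norm{q_N}^2\Big)+\frac L2\Big\|x_0-x_\star-\frac1Lq_N\Big\|^2.\;}
\end{equation}
If \eqref{C2} holds, couple any run with $H$ to a run with $H^A$; then \eqref{eq:main} gives \eqref{C1}. If \eqref{C1} holds, couple any run with $H^A$ to a run with $H$ and take $x_\star=x_0-\frac1Lq_N$; then \eqref{eq:main} gives \eqref{C2}.
\end{proof}

\paragraph{Remark.}
The proof needs only $u_i\neq0$, and it places no condition on $d$ or on the diagonal of $H$. It also shows why no multiplier matrix has to be transformed. By \eqref{eq:three}, each weight in \eqref{eq:E} multiplies a single gradient increment. Since both energies have the form \eqref{eq:E}, passing from one to the other only requires inverting $N+1$ scalars, and this is the rule $v_i=1/u_{N-i}$.

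\subsection{Verifying the conditions}\label{sec:example}

Because \eqref{eq:main} is an identity, it transfers the exact slack of a proof as well as its sign. We illustrate this on a known family of methods.

\paragraph{Example.}
Let $t_0,\dots,t_N>0$ and $T_i=t_0+\dots+t_i$. The generalized OGM of \cite{KF18} is the fixed-step method
\begin{equation}\label{eq:gogm}
T_ix_i=T_{i-1}x_{i-1}^++t_is_i\quad(i=1,\dots,N),\qquad\text{where}\quad s_i=x_0-\frac1L\sum_{j<i}t_j\nabla f(x_j).
\end{equation}
Take $u_i=T_i$ and any run of the H-dual method, and define $p$ from its gradients by \eqref{eq:coupling}. The calculation in Appendix~\ref{app:example}, which never uses the stepsizes of the H-dual, gives
\begin{equation}\label{eq:slack}
\cV_N-\frac1{2L}\norm{\nabla f(y_N)}^2=\sum_{i=0}^{N-1}\frac{2T_i-t_i^2}{2L}\norm{p_i}^2+\frac{T_N-t_N^2}{2L}\norm{p_N}^2.
\end{equation}
So \eqref{C1} and \eqref{C2} hold with these weights exactly when $t_i^2\le2T_i$ for $i<N$ and $t_N^2\le T_N$. In that case \eqref{eq:rates} recovers the rate of \cite[Corollary~1]{KOPR23}. When all of these are equalities, the two methods are OGM and OGM-G \cite{KOPR23}, and the slack \eqref{eq:slack} vanishes.

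\section{Conclusion}

We showed that the two energy functions of H-duality come from one sum, with the minimizer placed last in one case and first in the other. For coupled runs, each energy pairs the steps of its own method with the gradients of the other method read backward, and anti-transposition makes the two pairings agree. We treated the smooth convex, discrete-time theorem. It would be interesting to know whether a similar common form exists in the composite setting, where \cite{KOPR23} adds a correction term to the anti-transpose.

\appendix
\section{Omitted calculation of Section~\ref{sec:example}}\label{app:example}

This is the usual telescoping analysis of OGM; it plays no role in the proof of Theorem~\ref{thm:main}. The first equality of Lemma~\ref{lem:energy} gives $\cE_x=\sum_{i=0}^NT_i\inner{p_{i+1}-p_i}{x_i^+-x_\star}$. Set $T_{-1}=0$, so that \eqref{eq:gogm} also holds for $i=0$. Collecting the terms with $p_i$, then using \eqref{eq:gogm} and $s_{i+1}=s_i-\frac{t_i}{L}p_i$, we find
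\begin{align*}
\cE_x&=\sum_{i=0}^N\inner{p_i}{T_{i-1}(x_{i-1}^+-x_\star)-T_i(x_i^+-x_\star)}
=\sum_{i=0}^N\Big(t_i\inner{p_i}{x_\star-s_i}+\frac{T_i}{L}\norm{p_i}^2\Big)\\
&=\sum_{i=0}^N\Big(\frac L2\norm{s_{i+1}-x_\star}^2-\frac L2\norm{s_i-x_\star}^2+\frac{2T_i-t_i^2}{2L}\norm{p_i}^2\Big).
\end{align*}
Since $s_0=x_0$, equation \eqref{eq:Ex} becomes
\[
\cU_N-T_N\big(f(x_N)-f_\star\big)=\frac L2\norm{s_{N+1}-x_\star}^2+\sum_{i=0}^{N-1}\frac{2T_i-t_i^2}{2L}\norm{p_i}^2+\frac{T_N-t_N^2}{2L}\norm{p_N}^2.
\]
Summing the first system in \eqref{eq:coupling} gives $q_N=\sum_{i=0}^Nt_ip_i$, so $s_{N+1}=x_0-\frac1Lq_N$. Comparing with \eqref{eq:main} yields \eqref{eq:slack}.

\end{document}
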